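\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\def\N{{\mathbb{N}}}
\def\R{{\mathbb{R}}}
\def\co{\operatorname{co}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title[Pontryagin principles and Rademacher type]{Rademacher type and the approximate strong Pontryagin principle in discrete time and infinite horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the Banach state spaces in which discrete-time infinite-horizon problems with arbitrary control sets obey an approximate Pontryagin principle with global maximization of the Hamiltonian. We assume that a single decision has an effect of order $1/N$, that the data are uniformly smooth in the state along the optimal process, that the convexified linearization is uniformly stabilizable, and that either the criterion is discounted or small deviations can be cancelled exactly at a proportional cost. The error in the adjoint equation and the maximum condition is measured on blocks of $N$ dates. It tends to zero, uniformly over these problems, if and only if the space has a Rademacher type larger than $1$. In that case the best bound valid on all blocks has the exact order $1/\log N$. For discounted problems the best bound on the total error is $N^{-\theta+o(1)}$. Here $\theta=1/2$ in finite dimension at least two, and $\theta=(\tau-1)/(2\tau-1)$ in infinite dimension, $\tau$ being the supremum of the types of the space.
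\end{abstract}
\maketitle
M.S.C. 2020: 49K21, 49K27, 46B07, 93C55.

\section{Introduction}
Let $X$ be a real Banach space. We study the controlled system
\begin{equation}\label{eq11}
x_{t+1}=f_t(x_t,u_t),\qquad t\in\N,
\end{equation}
where $x_t\in X_t\subset X$, $u_t$ belongs to an arbitrary nonempty set $U_t$, and $f_t:X_t\times U_t\to X$. A process $(x_t,u_t)_{t\in\N}$ is admissible when it meets these requirements and starts from a given state $x_0=\sigma$. Given rewards $\phi_t:X_t\times U_t\to\R$, one looks for an admissible process $(\hat x_t,\hat u_t)_{t\in\N}$ which is optimal in one of three senses. We abbreviate $\hat\phi_t:=\phi_t(\hat x_t,\hat u_t)$.
\vskip2mm\noindent
$({\bf P}_1(\sigma))$: The series $\sum_t\hat\phi_t$ converges, and no admissible process has a convergent series of rewards with a larger sum.
\vskip2mm\noindent
$({\bf P}_2(\sigma))$: Every admissible process satisfies $\limsup_{n}\sum_{t=0}^n(\hat\phi_t-\phi_t(x_t,u_t))\ge0$.
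\vskip2mm\noindent
$({\bf P}_3(\sigma))$: The same inequality holds with $\liminf$.
\vskip2mm
Necessary conditions for these problems go back to Blot and Chebbi \cite{BC}; see \cite{BH} and \cite{AKV} for the finite-dimensional theory. Bachir and Blot treated Banach spaces, first under conditions of finite codimension \cite{BB1}, then under recursive assumptions linking two successive dates \cite{BB2}. Their principles are \emph{weak}: the control sets are convex, and $\hat u_t$ satisfies a variational inequality. The \emph{strong} principle says that $\hat u_t$ maximizes the Hamiltonian over all of $U_t$. This is the form that is needed for indivisible decisions or increasing returns. In discrete time it is false in general, and it is classically obtained from convexity assumptions \cite{Ha}.

Gabasov and Kirillova \cite{GK} proposed to recover the strong principle, up to a small error, when the periods are short. The resulting approximate maximum principle was developed by Mordukhovich \cite{Mo} and by Mordukhovich and Shvartsman \cite{MS1}, \cite{MS2}. These works concern a finite horizon, with a free endpoint or finitely many endpoint constraints.

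We ask whether such a principle holds in infinite horizon and infinite dimension. Within the class of problems described in Section 2, with periods of length $1/N$, the answer depends only on the geometry of $X$. The principle holds uniformly on this class exactly when $X$ has a Rademacher type larger than $1$. Thus it holds in $L^r$ for $1<r<\infty$, and fails in $L^1[0,1]$ and $C[0,1]$. In infinite dimension the best exponent of the discounted error determines the supremum of the types of $X$. The infinite horizon also creates an obstruction of its own. If one sequence of multipliers has to be accurate at all times, the best error is of order $1/\log N$, even for $X=\R$.

The usual reduction to a finite horizon fixes the terminal state. With nonconvex control sets this may leave no competitor at all. Nor can we leave the terminal state free, since the dynamics may amplify a deviation faster than the discount damps it. The proof of Theorem \ref{th21} therefore runs as follows.\\
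\underline{First step}: on a block of $N$ dates, a small convexified variation is imitated by true controls which differ from the optimal ones at few dates. The type of $X$ governs the error.\\
\underline{Second step}: a recursive assumption is used to halve this error on the next block, where a new error appears. The correction may go on forever, but its cost can be estimated.\\
\underline{Third step}: a minimax theorem converts this estimate into multipliers on any finite union of blocks. These are assembled by weak-star compactness or by averaging.

The sampling argument of the first step is Maurey's \cite{Pi}; see also Cassels \cite{Ca} and the historical account in \cite{ABMT}. That nontrivial type, also called B-convexity, is the condition for approximating convex hulls by averages is known from Bruck \cite{Br} and from Artstein and Kadets \cite{AK}. Our lower bounds in infinite dimension rest on the theorem of Maurey and Pisier \cite{MP}.

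Section 2 contains the assumptions and the statements, and Section 3 the tools of functional analysis. Section 4 constructs multipliers on finite horizons. The principle is proved in Section 5, and the lower bounds in Section 6.

\section{The main results}
We denote by $B$ the closed unit ball of $X$ and by $\co$ the convex hull. The space $Z:=X\times\R$ carries the norm $\|(x,a)\|=\|x\|+|a|$. Fix an integer $N\ge2$ and a real number $M\ge2$. The $k$-th \emph{block} is $I_k:=\{kN,\dots,(k+1)N-1\}$. The size of the rewards on $I_k$ is measured by a weight $\omega_k$, and we always assume
\begin{equation}\label{eq21}
\omega_0=1,\qquad \omega_k/M\le\omega_{k+1}\le\omega_k .
\end{equation}
Let $(\hat x_t,\hat u_t)_{t\in\N}$ be an admissible process. For $t\in I_k$ we set
$$F_t:=(f_t,\phi_t/\omega_k),\qquad G_t(y,u):=F_t(\hat x_t+y,u)-F_t(\hat x_t+y,\hat u_t),$$
$$\Gamma_t:=G_t(0,U_t)\subset Z,\qquad V_t:=f_t(\hat x_t,U_t)-\hat x_{t+1}\subset X.$$
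So $0\in\Gamma_t$, and $V_t$ is the projection of $\Gamma_t$ on $X$. Here are our hypotheses.
\vskip2mm\noindent
{\bf (H1)}: For all $t$, $\hat x_t+B\subset X_t$, the differential $(A_t,a_t):=D_1F_t(\hat x_t,\hat u_t)$ exists, $\|A_t\|\le1+M/N$, $\|a_t\|\le M/N$, and for all $y\in B$,
$$\|F_t(\hat x_t+y,\hat u_t)-F_t(\hat x_t,\hat u_t)-(A_ty,a_ty)\|\le \tfrac MN\|y\|^2 .$$
{\bf (H2)}: For all $t$, all $u\in U_t$ and all $y\in B$,
$$\|G_t(0,u)\|\le \tfrac MN,\qquad \|G_t(y,u)-G_t(0,u)\|\le \tfrac MN\|y\|.$$
{\bf (H3)}: For all $k$ and all $y\in B$, there exist $v_t\in M\co V_t$, $t\in I_k$, such that the solution of $y_{t+1}=A_ty_t+v_t$, $y_{kN}=y$, satisfies $\|y_{(k+1)N}\|\le1/2$.
\vskip2mm\noindent
{\bf (H4)}: One of the two following conditions holds.
\begin{enumerate}
\item[(a)] \emph{Discounting}: $\omega_{k+1}\le(1-1/M)\omega_k$ for all $k$.
\item[(b)] \emph{Exact return}: for all $k$ and all $y$ with $\|y\|\le1/M$, some solution of (\ref{eq11}) on $I_k$ goes from $\hat x_{kN}+y$ to $\hat x_{(k+1)N}$ and satisfies $\sum_{t\in I_k}(\hat\phi_t-\phi_t(x_t,u_t))\le M\omega_k\|y\|$.
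\end{enumerate}
\vskip2mm
The model for (H1) and (H2) is $f_t(x,u)=S_tx+\frac1Nb_t(x,u)$ and $\phi_t=\frac1Ne^{-\rho t/N}\ell_t$ with $\rho\ge0$. Here $S_t$ is a linear contraction, for instance a contraction semigroup at time $1/N$. The maps $b_t$ and $\ell_t$ are bounded on $\hat x_t+B$, with bounded Lipschitz differentials in $x$, uniformly in $t$ and $u$. No regularity in $u$ is needed.

Condition (H3) plays the part of the recursive assumptions of \cite{BB2}. It involves $N$ successive dates and convexified variations, and it only asks that a deviation be halved. It imposes no surjectivity, closed range or finite codimension. For example, it holds with $v_t=0$ when the product of the $A_t$ over each block has norm at most $1/2$.

The Hamiltonian is $H_t(x,u,q):=\phi_t(x,u)+\langle q,f_t(x,u)\rangle$. For $p=(p_t)_{t\in\N}\in(X^*)^{\N}$, the errors in the adjoint equation and in the maximum condition are
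\begin{align*}
r_t(p)&:=\|p_t-p_{t+1}\circ A_t-D_1\phi_t(\hat x_t,\hat u_t)\|,\\
\mu_t(p)&:=\sup_{u\in U_t}H_t(\hat x_t,u,p_{t+1})-H_t(\hat x_t,\hat u_t,p_{t+1}).
\end{align*}
The \emph{defect} of $p$ on the $k$-th block is
$$E_k(p):=\frac1{\omega_k}\sum_{t\in I_k}\big(r_t(p)+\mu_t(p)\big).$$
All the $E_k(p)$ vanish exactly when $p$ satisfies the strong principle in normal form, that is, with multiplier $1$ for the criterion. Without optimality, (H1) and (H2) only give the bound $E_k(0)\le2M$.

Recall that $X$ has \emph{type} $\tau\in[1,2]$ with constant $T$ if
$$\mathbb E\Big\|\sum_i\epsilon_ix_i\Big\|^\tau\le T^\tau\sum_i\|x_i\|^\tau$$
for all finite families in $X$, where the $\epsilon_i$ are independent uniform signs. Every space has type $1$. Let $\tau(X)$ be the supremum of the types of $X$, and set
$$\theta(X):=\frac12\ \text{ if }\dim X<\infty,\qquad \theta(X):=\frac{\tau(X)-1}{2\tau(X)-1}\ \text{ if }\dim X=\infty .$$

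\begin{theorem}\label{th21}
Assume that $X$ has type $\tau>1$ and set $\theta:=\frac{\tau-1}{2\tau-1}$, or that $\dim X<\infty$ and set $\theta:=\frac12$. Let $(\hat x_t,\hat u_t)_{t\in\N}$ be optimal for one of the problems $({\bf P}_i(\sigma))$ and satisfy (H1--H4). Then each of the following assertions holds for some $p\in(X^*)^\N$ such that $\|p_t\|\le C\omega_k$ for all $k$ and all $t\in I_k$.
\begin{enumerate}
\item $\sup_kE_k(p)\le C/\log N$.
\item Under (H4)(a), $\sum_k\omega_kE_k(p)\le CN^{-\theta}$.
\item If $\omega_k=1$ for all $k$, $\sup_kE_k(p)\le CN^{-\theta/2}$.
\end{enumerate}
The constant $C$ depends only on $M$, $\tau$ and the type constant, respectively only on $M$ and $\dim X$. The sequence $p$ may differ from one assertion to another.
\end{theorem}

Under (H4)(a), the bound on $p$ contains the transversality condition $\|p_t\|\to0$. The next theorem shows that (1) and (2) are sharp. We do not claim this for (3).

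\begin{theorem}\label{th22}
There is an absolute constant $c>0$ with the following property. Let $X$ be a Banach space and $N\ge2$. For each assertion below there is a problem on $X$ with linear dynamics and with rewards that are concave and quadratic in the state. This problem has a process which is optimal in all three senses, satisfies (H1--H3) and (H4)(a) with $M=15$, and for which the assertion holds for every $p\in(X^*)^\N$.
\begin{enumerate}
\item If $\dim X\ge1$: $\ \sup_kE_k(p)\ge c/\log N$.
\item If $\dim X\ge2$: $\ 2\sup_kE_k(p)\ge\sum_k\omega_kE_k(p)\ge cN^{-\theta(X)}$.
\end{enumerate}
\end{theorem}

To combine these statements, fix $M\ge15$. Let $\mathcal U_X(N)$ be the supremum of $\inf_p\sup_kE_k(p)$ over all problems on $X$, weights and optimal processes which satisfy (H1--H4). Let $\mathcal D_X(N)$ be the supremum of $\inf_p\sum_k\omega_kE_k(p)$ over those which satisfy (H1--H3) and (H4)(a).

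\begin{corollary}\label{cor23}
Let $\dim X\ge2$. As $N\to\infty$,
$$\mathcal U_X(N)\to0\iff\mathcal D_X(N)\to0\iff\tau(X)>1 .$$
When $\tau(X)>1$, $\mathcal U_X(N)\log N$ stays between two positive constants. In all cases
$$\lim_{N\to\infty}\frac{\log\mathcal D_X(N)}{\log N}=-\theta(X).$$
If $X$ has type $\tau(X)$, then $N^{\theta(X)}\mathcal D_X(N)$ stays between two positive constants.
\end{corollary}

So the exact order of $\mathcal D_X(N)$ is $N^{-1/2}$ in $\R^d$ for $d\ge2$. It is $N^{-1/3}$ in $L^r[0,1]$ for $2\le r<\infty$, and $N^{-(r-1)/(2r-1)}$ in $L^r[0,1]$ for $1\le r\le2$.

Theorem \ref{th21} dispenses with the separability, the convexity of $U_t$ and the differentiability in $u$ used in \cite{BB2}, and its maximum condition is global. In exchange it needs uniform bounds and its conclusion is approximate, so it does not contain the theorem of \cite{BB2}. Remark \ref{rem62} shows that the error persists under the hypotheses of that paper. Unlike the estimates of \cite{MS1}, ours are sums over blocks and not bounds at each date.

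\section{Functional analytic results}
We use three classical theorems.

\begin{proposition}[Shapley and Folkman, see \cite{St}]\label{prop31}
Let $S_1,\dots,S_N$ be subsets of a real vector space of dimension $d$. Every point of $\sum_t\co S_t$ can be written $\sum_tz_t$, with $z_t\in\co S_t$ for all $t$ and $z_t\in S_t$ for all but at most $d$ indices.
\end{proposition}

\begin{proposition}[Minimax theorem, \cite{Fa}]\label{prop32}
Let $\mathcal P$ be a nonempty compact convex subset of a Hausdorff locally convex space, and let $\mathcal Y$ be a nonempty convex set. Let $\mathcal L:\mathcal P\times\mathcal Y\to\R$ be affine in each variable and continuous in the first. Then $\min_{\mathcal P}\sup_{\mathcal Y}\mathcal L=\sup_{\mathcal Y}\min_{\mathcal P}\mathcal L$.
\end{proposition}

\begin{proposition}[Maurey and Pisier, \cite{MP}]\label{prop33}
Let $\dim X=\infty$ and $\tau=\tau(X)$. For every $\nu\ge1$ there exist $e_1,\dots,e_\nu\in X$ such that, for all $\lambda\in\R^\nu$,
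$$\tfrac14\Big(\sum_j|\lambda_j|^\tau\Big)^{1/\tau}\le\Big\|\sum_j\lambda_je_j\Big\|\le\tfrac12\Big(\sum_j|\lambda_j|^\tau\Big)^{1/\tau}.$$
\end{proposition}

From here to the end of Section 5, $X$ is as in Theorem \ref{th21}. We set $\beta:=1-1/\tau$ in the first case and $\beta:=1$ in the finite-dimensional case, so that $\theta=\beta/(1+\beta)$. The next lemma is a sparse form of Maurey's lemma.

\begin{lemma}\label{lem34}
There is a constant $K$, depending only on the type constant, respectively on $\dim X$, with the following property. Let $W_1,\dots,W_N$ be subsets of the unit ball of $Z$ which contain $0$. Let $1/N\le s\le1$ and $\gamma_t\in s\co W_t$. Then there exist $\xi_t\in W_t$, of which at most $3sN$ are nonzero, such that
$$\Big\|\sum_t(\xi_t-\gamma_t)\Big\|\le K(sN)^{1-\beta}.$$
\end{lemma}

\begin{proof}
If $X$ has type $\tau$ with constant $T$, then $Z$ has type $\tau$ with constant $T':=T+1$. Choose independent, finitely valued random vectors $\xi_t\in W_t$ with $\mathbb E\xi_t=\gamma_t$ and $\mathbb P(\xi_t\ne0)\le s$. Let $(\xi'_t)$ be an independent copy. By Jensen's inequality and symmetry,
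$$\mathbb E\Big\|\sum_t(\xi_t-\gamma_t)\Big\|^\tau\le\mathbb E\Big\|\sum_t\epsilon_t(\xi_t-\xi_t')\Big\|^\tau\le(2T')^\tau sN .$$
By Markov's inequality, the norm on the left exceeds $6T'(sN)^{1/\tau}$ with probability at most $1/3$. The number of nonzero $\xi_t$ exceeds $3sN$ with probability at most $1/3$. Some realization avoids both events.

In finite dimension, apply Proposition \ref{prop31} to $S_t:=\{(0,0)\}\cup(W_t\times\{1\})\subset Z\times\R$. It gives $\sum_t(\gamma_t,s)=\sum_t(z_t,\lambda_t)$ with $\|z_t\|\le1$ and $\lambda_t\ge0$, and with $(z_t,\lambda_t)\in S_t$ except for at most $\dim X+2$ indices. Put $\xi_t:=0$ at the exceptional indices and $\xi_t:=z_t$ elsewhere. If $\xi_t\ne0$ then $\lambda_t=1$, which happens at most $sN$ times. The error is at most $\dim X+2$.
\end{proof}

\section{Reduction to finitely many blocks}
In this section and the next, the hypotheses of Theorem \ref{th21} are in force. The letter $C$ denotes constants with the dependence stated there, and ``$N$ large'' means larger than such a constant.

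Given $y\in X$ and $\gamma=(v_t,w_t)_{t\in I_k}\in Z^{I_k}$, solve $y_{t+1}=A_ty_t+v_t$, $y_{kN}=y$, and set
$$\Lambda_k(y,\gamma):=\Big(y_{(k+1)N},\ \sum_{t\in I_k}(a_ty_t+w_t)\Big)\in Z .$$
This map is linear. Since $(1+M/N)^N\le e^M$, there is $C_0=C_0(M)$ such that
\begin{equation}\label{eq41}
\|\Lambda_k(y,\gamma)\|\le C_0\Big(\|y\|+\sum_{t\in I_k}\|\gamma_t\|\Big).
\end{equation}
For a solution of (\ref{eq11}) on $I_k$ we write $J_k:=\omega_k^{-1}\sum_{t\in I_k}(\phi_t(x_t,u_t)-\hat\phi_t)$.

\begin{lemma}\label{lem41}
Let $1/N\le s\le s_0:=e^{-2M}/(1+6M)$, $\|y\|\le s$, and $\gamma_t\in s\co\Gamma_t$ for $t\in I_k$. Then there is a solution of (\ref{eq11}) on $I_k$ such that $x_{kN}=\hat x_{kN}+y$, $x_t\in\hat x_t+B$ for $kN\le t\le(k+1)N$, and
$$\big\|(x_{(k+1)N}-\hat x_{(k+1)N},J_k)-\Lambda_k(y,\gamma)\big\|\le Cs\big(s+(sN)^{-\beta}\big).$$
\end{lemma}

\begin{proof}
Write $\Lambda_k(0,\gamma)=\sum_{t\in I_k}\Lambda_{k,t}\gamma_t$, where $\|\Lambda_{k,t}\|\le C_0$. By (H2), Lemma \ref{lem34} applies to the sets $W_t:=\frac N{C_0M}\Lambda_{k,t}(\Gamma_t)$ and to the corresponding images of the $\gamma_t$. For each selected point choose a control $u_t$ which produces it, taking $u_t=\hat u_t$ when the point is $0$. Set $\xi_t:=G_t(0,u_t)$ and $S:=\{t\in I_k:u_t\ne\hat u_t\}$. Then
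\begin{equation}\label{eq42}
\#S\le3sN,\qquad\|\Lambda_k(y,\xi)-\Lambda_k(y,\gamma)\|\le C_0MKs(sN)^{-\beta}.
\end{equation}
Use these controls from $\hat x_{kN}+y$, and put $z_t:=x_t-\hat x_t$. As long as $z_t\in B$, (H1) and (H2) give
$$F_t(x_t,u_t)-F_t(\hat x_t,\hat u_t)=(A_tz_t,a_tz_t)+\xi_t+\rho_t,\qquad\|\rho_t\|\le\tfrac MN\big(\|z_t\|^2+{\bf 1}_S(t)\|z_t\|\big).$$
Hence $\|z_{t+1}\|\le(1+\frac{2M}N)\|z_t\|+\frac{2M}N{\bf 1}_S(t)$. By induction, $\|z_t\|\le e^{2M}(1+6M)s\le1$ up to the date $(k+1)N$. It follows that $\sum_t\|\rho_t\|\le Cs^2$. Since $(z_{(k+1)N},J_k)=\Lambda_k(y,\xi+\rho)$, the conclusion follows from (\ref{eq41}) and (\ref{eq42}).
\end{proof}

We set $\varepsilon:=N^{-\theta}$. Note that $\varepsilon\ge1/N$ and $(\varepsilon N)^{-\beta}=\varepsilon$.

Let $0\le j<l$ be integers. A \emph{test family} on the blocks $j,\dots,l-1$ consists of points $y_t\in B$ for $jN\le t\le lN$, with $y_{jN}=y_{lN}=0$, and of points $\gamma_t=(v_t,w_t)\in\co\Gamma_t$ for $jN\le t<lN$. It need not satisfy the linearized equation. Its gain and its violation on $I_k$ are
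$$g_k:=\sum_{t\in I_k}(a_ty_t+w_t),\qquad b_k:=\sum_{t\in I_k}\|A_ty_t+v_t-y_{t+1}\| .$$

\begin{lemma}\label{lem42}
There is a constant $C_3$ such that, for $N$ large, every test family satisfies
$$\sum_{k=j}^{l-1}\omega_k(g_k-C_3b_k)\le C_3\,\varepsilon\sum_{k=j}^{l-1}\omega_k .$$
\end{lemma}

\begin{proof}
We build a competitor which coincides with the optimal process until the date $jN$ and then tracks $\hat x_t+\varepsilon y_t$ at the ends of the blocks. Its tracking error is
$$e_k:=x_{kN}-\hat x_{kN}-\varepsilon y_{kN},\qquad e_j=0.$$

\underline{Two linear estimates.} Put $\bar b_k:=\min(1,b_k)$. There is $C_1=C_1(M)$ such that
\begin{equation}\label{eq43}
\|\Lambda_k(y_{kN},\gamma)-(y_{(k+1)N},g_k)\|\le C_1\bar b_k .
\end{equation}
Indeed, the difference is the image under $\Lambda_k(0,\cdot)$ of $(A_ty_t+v_t-y_{t+1},0)_{t\in I_k}$, so its norm is at most $C_0b_k$. Moreover, both of its terms are bounded by constants depending only on $M$.

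Next let $e\in X$. By (H3) and homogeneity, there exist $\gamma'_t\in M\|e\|\co\Gamma_t$, $t\in I_k$, such that
\begin{equation}\label{eq44}
\Lambda_k(e,\gamma')=(e',g'),\qquad\|e'\|\le\tfrac12\|e\|,\qquad|g'|\le C_1\|e\| .
\end{equation}
The last bound follows from (\ref{eq41}) and $\sum_t\|\gamma_t'\|\le M^2\|e\|$, after enlarging $C_1$.

\underline{One block.} Set $C_*:=2C_1+2$ and $s:=(1+MC_*)\varepsilon$. For $N$ large, $s\le s_0$. Suppose that the competitor is built up to the date $kN$ and that $\|e_k\|\le C_*\varepsilon$. Take $\gamma'$ as in (\ref{eq44}) with $e=e_k$. We have $\|\varepsilon y_{kN}+e_k\|\le s$. Since $\co\Gamma_t$ is convex and contains $0$, we also have $\varepsilon\gamma_t+\gamma'_t\in s\co\Gamma_t$.

Apply Lemma \ref{lem41} to these data. Its error is at most $C_2\varepsilon^2$ for some constant $C_2$. By the linearity of $\Lambda_k$, (\ref{eq43}) and (\ref{eq44}), we obtain
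\begin{align}
\|e_{k+1}\|&\le\tfrac12\|e_k\|+C_1\varepsilon\bar b_k+C_2\varepsilon^2,\label{eq45}\\
J_k&\ge\varepsilon g_k-C_1\varepsilon\bar b_k-C_1\|e_k\|-C_2\varepsilon^2.\label{eq46}
\end{align}
For $N$ large, $C_2\varepsilon\le1$. Then (\ref{eq45}) gives $\|e_{k+1}\|\le C_*\varepsilon$, and the construction continues.

Multiply (\ref{eq45}) by $\omega_{k+1}\le\omega_k$ and sum. If the construction has reached the date $nN$, we get
\begin{equation}\label{eq47}
\sum_{k=j}^{n}\omega_k\|e_k\|\le2\sum_{k=j}^{n-1}\omega_k\big(C_1\varepsilon\bar b_k+C_2\varepsilon^2\big).
\end{equation}

\underline{After the date $lN$.} Under (H4)(a), extend the test family by zero and continue the construction forever. We have $g_k=b_k=0$ for $k\ge l$, and $\sum_{k\ge j}\omega_k\le M\omega_j$. The competitor stays in $\hat x_t+B$, where $|\phi_t-\hat\phi_t|\le4M\omega_k/N$ for $t\in I_k$. So $\sum_t(\phi_t(x_t,u_t)-\hat\phi_t)$ converges absolutely, and we may let $n\to\infty$ in (\ref{eq47}).

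Under (H4)(b), observe that $x_{lN}=\hat x_{lN}+e_l$ and that $\|e_l\|\le1/M$ for $N$ large. Return to the optimal process during $I_l$ and follow it afterwards. The loss on $I_l$ is at most $M\omega_l\|e_l\|$, which is controlled by (\ref{eq47}) with $n=l$.

In both cases the competitor is admissible and the series of differences converges. By (\ref{eq46}) and (\ref{eq47}),
$$\sum_{t=0}^\infty\big(\phi_t(x_t,u_t)-\hat\phi_t\big)\ge\varepsilon\sum_{k=j}^{l-1}\omega_k\big(g_k-C_3b_k-C_3\varepsilon\big)$$
for a suitable constant $C_3$. Each of the three notions of optimality forces a convergent series of differences to have a nonpositive sum. The lemma follows.
\end{proof}

Note that $E_k(p)$ involves only the $p_t$ with $kN\le t\le(k+1)N$.

\begin{proposition}\label{prop43}
For $N$ large and all $0\le j<l$, there exist $p_t\in X^*$, $jN\le t\le lN$, such that $\|p_t\|\le C\omega_k$ whenever $j\le k<l$ and $kN\le t\le(k+1)N$, and
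$$\sum_{k=j}^{l-1}\omega_kE_k(p)\le C_3\,\varepsilon\sum_{k=j}^{l-1}\omega_k .$$
\end{proposition}

\begin{proof}
Let $\mathcal Y$ be the convex set of test families. Let $\mathcal P$ be the set of $(p_t)_{jN<t\le lN}$ such that $\|p_{t+1}\|\le C_3\omega_k$ for $t\in I_k$. It is convex and weak-star compact. Define
$$\mathcal L(p;y,\gamma):=\sum_{k=j}^{l-1}\sum_{t\in I_k}\Big(\omega_k(a_ty_t+w_t)+\langle p_{t+1},A_ty_t+v_t-y_{t+1}\rangle\Big).$$
Its minimum over $\mathcal P$ is $\sum_k\omega_k(g_k-C_3b_k)$. By Lemma \ref{lem42} and Proposition \ref{prop32}, some $p\in\mathcal P$ satisfies $\sup_{\mathcal Y}\mathcal L(p;\cdot)\le C_3\varepsilon\sum_{k=j}^{l-1}\omega_k$.

For $jN<t<lN$, the coefficient of $y_t$ in $\mathcal L$ is $D_1\phi_t(\hat x_t,\hat u_t)+p_{t+1}\circ A_t-p_t$. For $t\in I_k$, the supremum of $\omega_kw_t+\langle p_{t+1},v_t\rangle$ over $\co\Gamma_t$ is $\mu_t(p)$. All these variables range independently, so
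$$\sup_{\mathcal Y}\mathcal L(p;\cdot)=\sum_{jN<t<lN}r_t(p)+\sum_{jN\le t<lN}\mu_t(p).$$
Finally define $p_{jN}$ by the condition $r_{jN}(p)=0$. The norm bounds follow from (H1) and (\ref{eq21}).
\end{proof}

\section{Proof of Theorem \ref{th21}}
For bounded $N$ the choice $p=0$ works, once $C$ is enlarged. So we assume that $N$ is large. Each $E_k$ is a supremum of weak-star continuous affine functions. It is therefore convex and lower semicontinuous for the product of the weak-star topologies.

\underline{Proof of (2).} For each $l\ge1$, apply Proposition \ref{prop43} with $j=0$ and extend the result by zero. These sequences lie in a product of balls of radii $C\omega_k$, which is compact. Let $p$ be a cluster point. We have $\sum_k\omega_k\le M$, so lower semicontinuity gives $\sum_{k<n}\omega_kE_k(p)\le C_3M\varepsilon$ for every $n$. This proves (2).

\underline{Proof of (1) and (3).} Fix an integer $L\ge1$ and $i\in\{0,\dots,L-1\}$. Cut the set of block indices just before each $k\ge1$ such that $k\equiv i\pmod L$. This yields intervals $\{j,\dots,l-1\}$ of length at most $L$. On each of them take the multipliers of Proposition \ref{prop43}. By (\ref{eq21}), their defect on each block of the interval is at most $C_3\varepsilon LM^L$.

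Let $p^i$ be the sequence which coincides with these multipliers for $jN\le t<lN$, on each interval. Only the terminal value $p_{lN}$ of an interval has been replaced, and it has moved by at most $C\omega_{l-1}$. By (H1) and (H2), this changes $E_{l-1}$ by at most $C$. Hence
$$E_k(p^i)\le C_3\varepsilon LM^L+C\,{\bf 1}_{\{k+1\equiv i\ (\mathrm{mod}\ L)\}} .$$
The average $p:=\frac1L\sum_ip^i$ satisfies the required norm bounds. By convexity,
\begin{equation}\label{eq51}
\sup_kE_k(p)\le C_3\varepsilon LM^L+C/L .
\end{equation}
Take $L:=\lceil\theta\log N/(2\log M)\rceil$. Then $M^L\le M\varepsilon^{-1/2}$, and (1) follows. When all the weights equal $1$, the factor $M^L$ is absent from (\ref{eq51}), and the choice $L:=\lceil\varepsilon^{-1/2}\rceil$ gives (3). \qed

\section{Proofs of Theorem \ref{th22} and Corollary \ref{cor23}}
We set $h:=1/N$, $\delta:=1/(1+h)$ and $\omega_k:=\delta^{kN}$. Since $1/3\le\delta^N\le1/2$, conditions (\ref{eq21}) and (H4)(a) hold with $M=15$, and $\sum_k\omega_k\le2$. In all the examples $X_t=X$, $\sigma=0$, and the reference process is $\hat x_t=0$, $\hat u_t=0$, with zero rewards. It is optimal in all three senses as soon as every admissible process satisfies $\limsup_n\sum_{t\le n}\phi_t(x_t,u_t)\le0$.

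\begin{proof}[Proof of Theorem \ref{th22}(1)]
Choose $w\in X$ and $\zeta\in X^*$ with $\|w\|=\|\zeta\|=\zeta(w)=1$. Set $g:=1/(2+2\log N)$, $U_t:=\{-1,0,1\}$ and
$$f_t(x,u):=(1+h)(\zeta(x)+hu)\,w,\qquad\phi_t(x,u):=h\delta^t\big(g\zeta(x)-\zeta(x)^2-|u|\big).$$
Conditions (H1) and (H2) are immediate. For (H3), the vectors
$$v_{kN+i}:=-h(1+h)^{i+1}\zeta(y)\,w\in3\co V_{kN+i},\qquad 0\le i<N,$$
steer $y$ to $0$.

Along an admissible process, $z_t:=\zeta(x_t)=h\sum_{s<t}\delta^{s-t}u_s$. We have $gz-z^2\le g\min(|z|,1)$ for all real $z$, and the right side is subadditive. Therefore
$$\delta^t(gz_t-z_t^2)\le g\sum_{s<t}\delta^s|u_s|\min(h,\delta^{t-s}).$$
Moreover,
$$\sum_{i\ge1}\min(h,\delta^i)\le\int_0^\infty\min(h,\delta^x)\,dx=\frac{h(1+\log N)}{\log(1+h)}\le\frac1g .$$
Hence $\sum_{t\le n}\delta^t(gz_t-z_t^2)\le\sum_{s\le n}\delta^s|u_s|$. All partial sums of the rewards are thus nonpositive, and the zero process is optimal.

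Let $p$ satisfy $E:=\sup_kE_k(p)<\infty$, and put $q_t:=\delta^{-t}\langle p_t,w\rangle$. Then
\begin{equation}\label{eq61}
r_t(p)\ge\delta^t|q_t-q_{t+1}-hg|,\qquad\mu_t(p)=h\delta^t\max(0,|q_{t+1}|-1).
\end{equation}
We have $\delta^t\ge\omega_k/3$ on $I_k$, so the second formula shows that $(q_t)$ is bounded. Summing the first over $l$ blocks gives $lg\le3lE+|q_0-q_{lN}|$. Letting $l\to\infty$, we obtain $E\ge g/3$.
\end{proof}

In this example, (\ref{eq61}) also shows that every exact solution of the adjoint equation has unbounded defects. So the error $r_t$ cannot be removed from Theorem \ref{th21}(1).

The second lower bound comes from profitable decisions whose effects cancel on average, but do not cancel when only a few of them are taken.

\begin{lemma}\label{lem61}
Let $n\in\{1,\dots,N\}$ and $\kappa>0$. Let $D\subset B$ be a finite set such that $0\in\co D$, $\operatorname{span}D\ne X$, and
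\begin{equation}\label{eq62}
\Big\|\sum_{i=1}^m\alpha_id_i\Big\|\ge\kappa m\quad\text{whenever }1\le m\le n,\ d_i\in D,\ \alpha_i\in[\tfrac13,1],
\end{equation}
repetitions being allowed. Set $g:=\frac1{36}\min(\kappa,n/N)$. Then there is a problem as in Theorem \ref{th22} such that $\sum_k\omega_kE_k(p)\ge g/6$ for all $p$.
\end{lemma}

\begin{proof}
\underline{The problem.} Choose $\zeta\in X^*$ of norm $1$ which vanishes on $D$, and $w\in X$ with $\zeta(w)=1$ and $\|w\|\le2$. The projection $Px:=x-\zeta(x)w$ has norm at most $3$. Put $A:=I+hP$, so that $Aw=w$, $\zeta\circ A=\zeta$ and $PA=(1+h)P$.

Choose $(\zeta_i)_{i\ge1}$ in the unit ball of $X^*$ such that $\|d\|=\sup_i|\zeta_i(d)|$ on $\operatorname{span}D$. The quadratic form
$$\Psi(x):=\zeta(x)^2+\sum_{i\ge1}2^{-i}\zeta_i(Px)^2$$
satisfies $0\le\Psi(x)\le10\|x\|^2$. Let $U_t:=3B$. Set $\ell_t(u):=g$ if $t<N$ and $u\in w+D$, and $\ell_t(u):=-\|u\|$ otherwise. Note that $0\notin w+D$. Define
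$$f_t(x,u):=A(x+hu),\qquad\phi_t(x,u):=h\delta^t\big(\ell_t(u)-\Psi(x)\big).$$
Then (H1) and (H2) hold with $M=15$. For $0\le i<N$ we have $\|A^i\|=\|(1+h)^iP+(I-P)\|\le11$. So, for $y\in B$, the vectors $v_{kN+i}:=-hA^{i+1}y$ belong to $M\co V_{kN+i}$. They steer $y$ to $0$, which proves (H3).

\underline{Optimality.} Consider an admissible process. Let $S$ be the set of dates $t<N$ at which $u_t=w+d_t$ with $d_t\in D$, and let $m:=\#S$. Put
$$c_1:=h\sum_{t\notin S}\delta^t\|u_t\|,\qquad c_2:=h\sum_t\delta^t\Psi(x_t).$$
The partial sums of the rewards have a limit in $[-\infty,\infty)$, which is at most $ghm-c_1-c_2$. We show that this is nonpositive. We may assume that $m\ge1$ and that $c_1$ and $c_2$ are finite.

Suppose first that $m\le n$. We have $\delta^tPx_t=h\sum_{s<t}\delta^sPu_s$. Since $c_2<\infty$, $\delta^t\zeta_i(Px_t)\to0$ for each $i$. As $Pu_t=d_t$ for $t\in S$, it follows that $h|\zeta_i(\sum_{t\in S}\delta^td_t)|\le3c_1$ for each $i$. By (\ref{eq62}), $c_1\ge\kappa hm/3\ge ghm$.

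Suppose now that $m>n$. For $N\le t<2N$ we have $\delta^t\ge1/9$ and
$$\zeta(x_t)=h\sum_{s<t}\zeta(u_s)\ge hm-9c_1.$$
Either $c_1\ge hm/18$, or $\zeta(x_t)\ge hm/2$ at these $N$ dates, and then $c_2\ge(hm)^2/36$. Since $hm\le1$, both cases give $c_1+c_2\ge(hm)^2/36\ge ghm$.

\underline{The defect.} Let $p$ be such that $R:=\sum_tr_t(p)$ and $\sum_t\mu_t(p)$ are finite. For $t\ge N$, the controls $\pm w$ give $\mu_t(p)\ge h(|\langle p_{t+1},w\rangle|-2\delta^t)$. Hence $\langle p_t,w\rangle\to0$. Since $|\langle p_t-p_{t+1},w\rangle|\le2r_t(p)$, we get $|\langle p_t,w\rangle|\le2R$ for all $t$.

For $t<N$, average the Hamiltonian over the controls $w+d$, using a probability on $D$ with barycenter $0$. This gives
$$\mu_t(p)\ge h\big(\delta^tg+\langle p_{t+1},w\rangle\big)\ge h(g/3-2R).$$
Summing over $t<N$, we obtain $2\sum_k\omega_kE_k(p)\ge\sum_t\mu_t(p)+2R\ge g/3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th22}(2)]
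The first inequality follows from $\sum_k\omega_k\le2$. For the second we apply Lemma \ref{lem61}.

Let $2\le\dim X<\infty$. Take a unit vector $e$, $n:=\lceil\sqrt N\,\rceil$ and $D:=\{e,-e/(6n)\}$. If $e$ occurs in the sum in (\ref{eq62}), the norm of this sum is at least $\frac13-\frac16\ge m/(6n)$. Otherwise it is at least $m/(18n)$. So $\kappa=1/(18n)$ works, and $g$ is at least an absolute constant times $N^{-1/2}$.

Let $\dim X=\infty$. Set $\tau:=\tau(X)$, $\beta:=1-1/\tau\in[0,\frac12]$ and $n:=\lceil N^{1/(1+\beta)}\rceil\le N$. Take $e_1,\dots,e_{6n}$ from Proposition \ref{prop33}, let $\bar e$ be their mean, and put $D:=\{e_j-\bar e:1\le j\le 6n\}\subset B$.

Consider a sum $\sum_{i\le m}\alpha_i(e_{j_i}-\bar e)$ as in (\ref{eq62}). Let $\lambda_j$ be the sum of the $\alpha_i$ such that $j_i=j$. When $\lambda_j\neq0$ we have $\lambda_j\ge1/3$, and the coefficient of $e_j$ in the sum is at least $\lambda_j-1/6\ge\lambda_j/2$. So the norm of the sum is at least
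$$\tfrac18\Big(\sum_j\lambda_j^\tau\Big)^{1/\tau}\ge\tfrac18\Big(\sum_i\alpha_i^\tau\Big)^{1/\tau}\ge\tfrac1{24}m^{1-\beta}\ge\tfrac1{24}n^{-\beta}m .$$
Thus $\kappa=n^{-\beta}/24$ works. Both $\kappa$ and $n/N$ are at least $\frac1{48}N^{-\beta/(1+\beta)}$, and $\beta/(1+\beta)=\theta(X)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor23}]
The hypotheses become weaker when $M$ increases, so Theorem \ref{th22} gives all the lower bounds. If $\tau(X)=1$, then $\theta(X)=0$, and $\mathcal U_X(N)$ and $\mathcal D_X(N)$ are bounded away from $0$. They are bounded above by the choice $p=0$. If $\tau(X)>1$, the upper bounds come from Theorem \ref{th21}. In infinite dimension we apply it with types tending to $\tau(X)$, or with $\tau(X)$ itself when this is a type of $X$.
\end{proof}

\begin{remark}\label{rem62}
{\rm In Lemma \ref{lem61}, replace $U_t$ by the convex body $\{(u,a)\in X\times\R:\|u\|\le a\le3\}$, and replace the reward $-\|u\|$ by $-a$. Optimality and the defects are unchanged. The data are now smooth near the optimal process, and $D_2f_t$ maps the tangent cone of $U_t$ onto $X$. So, for separable $X$, the lower bound of Theorem \ref{th22}(2) also holds among the problems which satisfy all the hypotheses of \cite[Theorem 2.1]{BB2}.}
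\end{remark}

\begin{remark}\label{rem63}
{\rm Neither (H3) nor (H4) can be omitted, even in finite dimension. Take $U_t=\{-1,0,1\}$ in both of the following examples.

For (H3), let $X=\R^2$, $f_t((y,z),u)=((1+h)y+hz^2,\,z+hu)$ and $\phi_t=h\delta^t(|u|-y^2)$. After any nonzero control, $y_t$ grows at least like $\delta^{-t}$, and the total reward is $-\infty$. So the zero process is optimal. Averaging over $u=\pm1$ gives $\mu_t(p)\ge h\delta^t$, hence $E_k(p)\ge1/3$ for all $p$ and $k$.

For (H4), let $X=\R$, $\omega_k=1$ and $f_t(x,u)=(1+h)(x+hu)$. Let $\phi_t=h(|u|-x^2)$ for $t<N$, and $\phi_t=-h(|u|+x^2)$ for $t\ge N$. Infinitely many nonzero controls give the total reward $-\infty$. So does a finite nonzero number of them. Indeed $\delta=N/(N+1)$ is not a root of any nonzero polynomial with coefficients in $\{-1,0,1\}$, so that $|x_t|\to\infty$. The zero process is therefore optimal, while $E_0(p)\ge1$ for all $p$.}
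\end{remark}

\end{document}
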